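# A SHORT PROOF OF FINITE CONVERGENCE FOR THE STEEPEST DESCENT GRAVITATIONAL METHOD

Claude

*Autonomous unpublished manuscript*

We give a short proof that the steepest descent gravitational method of Chang and Murty, started at an interior point of a linear program with integer data, stops after finitely many steps with an optimum primal-dual pair or a ray of unboundedness. No nondegeneracy is assumed. The finiteness of a stage, which holds for real data too, comes from the triangle inequality. One estimate of the duality gap then certifies both final solutions.

*Keywords.* Gravitational method, steepest descent, finite convergence, triangle inequality, duality gap.

## 1. Introduction

The *gravitational method* of Murty [7] solves a linear program (LP) by letting a ball, called the drop, fall inside the feasible region. A *stage* lasts until the drop halts, and the next stage uses a drop of half the radius. Chang and Murty [1] introduced the steepest descent version, SDGM. Their main result [1, Theorem 8.2] is that, for integer data and an interior starting point, each stage is finite and finitely many stages solve the LP.

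Their analysis of a stage first matches the optimality conditions of the direction finding problem with those of a nearest point problem. It then determines which constraints keep touching the drop, carries their multipliers to the next step, and perturbs them to shorten a residual vector. Langlois, Onwunta and Darbon [4, Section 4.3] recently proved finiteness of the same iteration on a fixed polyhedron. Their analysis is also built on the nearest point problem. A related result for piecewise affine convex functions is in [3, Chapter VIII].

In this paper we prove the theorem with two simplifications.

(1) A stage is analyzed with *no multipliers, no nearest point problem, and no record of which constraints keep touching*. The path bends whenever it is blocked, and the chord across a bend is shorter than the path. Unless the slope decreased at the bend, this chord would be steeper than the steepest direction.

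(2) The primal and dual solutions are certified *together*, by showing that a positive multiple of their duality gap is a nonnegative integer below 1. This replaces the two arguments in [1] that rely on estimates from the theory of the ellipsoid algorithm. For data of size $L$, it works at radius $2^{-3L}$, where [1] uses $2^{-5L}$.

The comparison of two steps with their chord is taken from work on augmentation in the 1-norm [2]; see Remark 5.2. Rounding by Cramer's rule is standard [8].

The proof is in Sections 5 and 6. Section 7 covers the variants MGM1 and MGM2 of [1], for which the analysis of a stage is the known one.

## 2. Overview of the method

The LPs to be solved are

$$\text{maximize } \pi b \quad\text{subject to } \pi A=c,\ \ \pi\ge 0, \tag{1}$$

$$\text{minimize } cx \quad\text{subject to } Ax\ge b. \tag{2}$$

Here $A$ is an $m\times n$ matrix with nonzero rows, and $\pi$ and $c$ are row vectors. As in [1], we assume that $c\ne0$, that a point $x^0$ with $Ax^0>b$ is given, and that arithmetic is exact. Feasible $\pi$ and $x$ satisfy

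$$cx-\pi b=\pi(Ax-b)\ge0, \tag{3}$$

so both are optimal if $cx=\pi b$.

The drop starts with center $x^0$ and a radius $\varepsilon_0>0$ small enough that it touches no constraint hyperplane of (2). A stage repeats the step of Section 4 at a fixed radius. When the drop halts, the final step of Section 6 either returns solutions or begins a new stage.

We quote one result, Farkas' lemma in Carathéodory's form [8, Chapter 7]. It is needed only to see that the final step can be carried out.

> If $cy\ge0$ for all $y$ with $Dy\ge0$, then $c$ is a nonnegative combination of linearly independent rows of the matrix $D$.

## 3. Notation

- $A_i$ is row $i$ of $A$, and $w$ is the column vector of Euclidean norms $w_i=\|A_i\|$.
- $K_\varepsilon=\{x: Ax\ge b+\varepsilon w\}$ is the set of possible centers of a drop of radius $\varepsilon$, as in [1, Section 8.3].
- $J(x)=\{i: A_ix=b_i+\varepsilon w_i\}$ is the *touching set* at $x\in K_\varepsilon$.
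- A *basic feasible solution* (BFS) of (1) is a feasible $\pi$ whose support indexes linearly independent rows of $A$.
- A BFS of (2) is a feasible $x$ whose *tight* rows, those with $A_ix=b_i$, span the row space of $A$. If $A$ has rank $n$, this means a vertex.
- For integer data, $L$ is the total number of binary digits in $A$, $b$ and $c$.

## 4. Direction finding and step length routines in SDGM

Let the center be at $x\in K_\varepsilon$. Define the *slope* at $x$ by

$$\sigma(x)=\max\{-cy:\ A_iy\ge0 \text{ for all } i\in J(x),\ \ \|y\|\le1\}. \tag{4}$$

This is the direction finding problem of [1], which is of the type introduced by Zoutendijk [10].

If $\sigma(x)=0$, the drop *halts*. Otherwise the *gravitational direction* is a maximizer $y$ in (4), necessarily a unit vector. The *step length* is

$$\lambda=\sup\{t: x+ty\in K_\varepsilon\}.$$

It is positive, since the constraints outside $J(x)$ hold strictly at $x$. If $\lambda$ is finite, the center moves to $x+\lambda y$. If $\lambda=\infty$, the method stops and returns the ray from $x$ in the direction $y$.

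**Remark 4.1.** In [1], problem (4) is solved by minimizing $\|c-\eta D\|$ over $\eta\ge0$, where $D$ consists of the touching rows. Our proof does not depend on how (4) is solved, but this computation is easy to justify. Let $\xi=c-\eta D$ at a minimizer. Varying one $\eta_i$ at a time gives $D\xi^T\le0$ and $\eta D\xi^T=0$. Every $y$ feasible in (4) has $-cy=-\xi y-\eta Dy\le\|\xi\|$. If $\xi\ne0$, the vector $y=-\xi^T/\|\xi\|$ is feasible and attains this bound. So $\sigma(x)=\|\xi\|$ in all cases.

## 5. Finiteness of a stage in SDGM

**Theorem 5.1.** *For any real data, every move of finite length strictly decreases the slope. Hence a stage has at most $2^m$ steps.*

**Proof.** Consider a move from $x$ to $x'=x+\lambda y$, and write $\sigma=\sigma(x)>0$ and $\sigma'=\sigma(x')$. We may assume $\sigma'>0$. Let $y'$ be the gravitational direction at $x'$, and take $t>0$ with $z=x'+ty'\in K_\varepsilon$.

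Since $\lambda$ was maximal, the unit vectors $y$ and $y'$ differ. Thus $\|z-x\|=\|\lambda y+ty'\|<\lambda+t$.

Since $z\in K_\varepsilon$, we have $A_i(z-x)\ge0$ for all $i\in J(x)$. So (4) gives

$$\lambda\sigma+t\sigma'=-c(z-x)\le\sigma\|z-x\|<\lambda\sigma+t\sigma,$$

that is, $\sigma'<\sigma$.

The slope depends only on the touching set, so no touching set occurs twice in a stage. $\square$

**Remark 5.2.** De Loera, Hemmecke and Lee [2, Lemma 5], extending work of Bland, compare consecutive steps in this way to show that steepness in the 1-norm never increases. In that norm a bent path can be as short as its chord, so finiteness needs a further argument. The observation here is that in the Euclidean norm a maximal step forces strict inequality, and nothing further is needed. By Remark 4.1, the resulting statement is that of [1, Theorems 7.2 and 7.3]. For exponential lower bounds on the gravitational method, see [6].

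## 6. The end of a stage, and finiteness of the whole method

From now on the data are integers.

### 6.1. The final step

Suppose the drop halts at $\bar x$. Since $\sigma(\bar x)=0$, Farkas' lemma shows that (1) has a BFS $\bar\pi$ with support in $J(\bar x)$. The method computes one, and applies the first of the following rules that fits.

(a) Let $\hat x$ be the point nearest to $\bar x$ in the flat $\{x: A_ix=b_i \text{ whenever } \bar\pi_i>0\}$. If $A\hat x\ge b$, return $\bar\pi$ and $\hat x$.

(b) If $\varepsilon\le2^{-5L}$, find a BFS $x^*$ of (2) with $cx^*\le c\bar x$, and return $\bar\pi$ and $x^*$.

(c) Halve $\varepsilon$ and begin a new stage at $\bar x$.

The point $x^*$ is found from $\bar x$ in the usual way. While the tight rows do not span the row space, choose $y$ orthogonal to them with $Ay\ne0$. Since $cy=\bar\pi Ay$ and $\bar\pi\ge0$, the sign of $y$ can be chosen so that $cy\le0$ and some $A_iy<0$. A maximal feasible move along $y$ then raises the rank of the tight rows.

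### 6.2. Termination

**Theorem 6.1.** *Let the data be integers, $0<\varepsilon\le2^{-3L}$ and $\bar x\in K_\varepsilon$. Let $\bar\pi$ be any BFS of (1) with support in $J(\bar x)$, and $x^*$ any BFS of (2) with $cx^*\le c\bar x$. Then $cx^*=\bar\pi b$.*

**Proof.** By (3) and the condition on the support of $\bar\pi$,

$$0\le cx^*-\bar\pi b\le c\bar x-\bar\pi b=\bar\pi(A\bar x-b)=\varepsilon\,\bar\pi w. \tag{5}$$

The vector $c=\bar\pi A$ lies in the row space of $A$. So $c=\mu A$ for some $\mu$ supported on linearly independent rows that are tight at $x^*$, and then $cx^*=\mu b$.

Apply Cramer's rule to $\bar\pi A=c$ and $\mu A=c$. It gives $\bar\pi=h/d$ and $\mu=h'/d'$, with integer vectors $h,h'$ and positive integers $d,d'$. Up to sign, $d$, $d'$ and the nonzero entries of $h$ are minors of the matrix $\binom{A}{c}$.

Let $P=\prod(1+|a|)$, taken over all entries $a$ of this matrix, so that $P\le2^L$. Expanding the product shows that every minor is at most $P$ in absolute value, and that $\sum_i w_i\le\sum_{i,j}|A_{ij}|<P$. Multiplying (5) by $dd'$, we get

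$$0\le dd'(cx^*-\bar\pi b)\le\varepsilon\, d'\,hw<\varepsilon P^3\le1.$$

But $dd'(cx^*-\bar\pi b)=(dh'-d'h)b$ is an integer, so it is $0$. $\square$

We now obtain the main theorem of [1].

**Theorem 6.2.** *Under the assumptions of Section 2, and for integer data, SDGM stops after at most $1+\max\{0,\lceil5L+\log_2\varepsilon_0\rceil\}$ stages, each with at most $2^m$ steps. Either the first stage returns a feasible ray of (2) along which $cx\to-\infty$, and (1) is infeasible, or the method returns optimum solutions of both (1) and (2).*

**Proof.** Theorem 5.1 bounds the number of steps in a stage. Rule (c) is used only while $\varepsilon>2^{-5L}$, which bounds the number of stages.

An infinite step gives a feasible ray with $cy<0$, so (1) is infeasible by (3). This can happen only in the first stage, because a halt produces a feasible solution of (1).

Otherwise the method stops under (a) or (b). Under (a), $c\hat x=\bar\pi A\hat x=\bar\pi b$. Under (b), $cx^*=\bar\pi b$ by Theorem 6.1. In both cases the returned pair is optimal by (3). $\square$

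**Remark 6.3.** Rule (b) cannot be dropped, since the test in (a) may fail at every stage. Consider minimizing $x_3$ subject to

$$4x_1+3x_3\ge0,\qquad -4x_1+3x_3\ge0,\qquad 3x_2+4x_3\ge0,$$

with $x^0=(0,-1,2)^T$ and $\varepsilon_0=9/10$. The drop falls onto the third plane, slides, and halts at $(0,-\tfrac12,\tfrac32)^T$. There $\bar\pi=(\tfrac16,\tfrac16,0)$, and $\hat x=(0,-\tfrac12,0)^T$ is infeasible. In the next stage the center falls through $x^0/2$, so the same events repeat at half the scale.

## 7. The modified versions MGM1 and MGM2

These versions need not move in steepest directions, so Theorem 5.1 does not apply to them. For completeness we give the residual argument of [1], together with a proof of the property of the inner procedure that it needs. That proof follows ideas of Wolfe [9] and of Lawson and Hanson [5].

Both versions keep a set $S\subseteq J(x)$ of linearly independent rows, empty at the start of a stage. The orthogonal projection $p$ of $c$ on the span of these rows is a nonnegative combination of them. Put $\xi=c-p$, so that $c\xi^T=\|\xi\|^2$.

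If $\xi=0$, the drop halts and the coefficients of $p$ give $\bar\pi$. The final step is as before, except that the flat in (a) is defined by all the rows in $S$.

If $\xi\ne0$, the center makes a maximal move in $K_\varepsilon$, possibly of length zero, in the descent direction $-\xi^T$. The rows in $S$ keep touching. An infinite move returns a ray. A finite move is blocked by a row $q$ with $A_q\xi^T>0$, and this row lies outside the span of the rows in $S$. The next set $S'\subseteq S\cup\{q\}$ and its projection $p'$ are obtained as follows.

*MGM1.* Choose $S'$ so that $p'$ is the point nearest to $c$ in the cone generated by the rows in $S\cup\{q\}$.

*MGM2.* Start with $\Delta=S\cup\{q\}$ and $v=p$. Let $u$ be the projection of $c$ on the span of the rows in $\Delta$. Move $v$ toward $u$ as far as its coefficients stay nonnegative. If $v$ reaches $u$, put $S'=\Delta$ and $p'=u$. Otherwise delete from $\Delta$ an index that blocked the move, and repeat.

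**Theorem 7.1.** *Theorem 6.2 holds for MGM1 and MGM2 under the same assumptions.*

**Proof.** It suffices to show $\|c-p'\|<\|\xi\|$. Since $\|\xi\|$ depends only on $S$, no set $S$ then repeats in a stage, and the rest of the proof of Theorem 6.2 applies unchanged.

In MGM1, the point $p+tA_q$ lies in the cone and is nearer to $c$ than $p$ for small $t>0$.

In MGM2, $v$ always lies in the span of the rows in $\Delta$. So every nonzero move toward $u$ brings it strictly nearer to $c$, and $\|c-u\|\le\|c-v\|\le\|\xi\|$ throughout. If $\beta$ is the coefficient of $A_q$ in $u$, then

$$\|\xi\|^2-\beta A_q\xi^T=(c-u)\xi^T\le\|\xi\|^2 .$$

Hence $\beta\ge0$, and $q$ is never deleted. The procedure therefore ends after at most $|S|$ deletions, with $q\in S'$. Now $c-p'$ is orthogonal to $A_q$ while $c-p$ is not. Thus $p'\ne p$, so some move was nonzero. $\square$
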